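\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}

\title{Strict Invariance Entropy in Bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao recently showed that finite strict invariance entropy can exceed ordinary
invariance entropy in a system without expansion. We show that this excess
need not be additive. For a planar bilinear system and a Lipschitz disc, used
as both initial set and target, $k$ uncoupled copies have ordinary entropy $0$
and strict entropy $\log2$ for every $k\ge1$. More generally, every bounded
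nondecreasing concave sequence $(a_k)_{k\ge0}$ with $a_0=0$ occurs as the
sequence of strict entropies of the powers of such a disc. Conversely, we
prove Pl\"unnecke-type inequalities for every control system whose initial set
equals its target and has finite strict entropy. Within this class, we
determine exactly the possible entropies of one, two and three copies, and we
show that the entropies of $1,\dots,n$ copies are always within a factor $6/5$
of a concave sequence.
\end{abstract}

\section{Introduction}

\emph{Do two uncoupled plants need more information than one?} Suppose that a
coder observes several identical plants, none of which influences the others.
It broadcasts one stream of bits, from which each actuator computes its own
input, and each plant must stay in its own copy of a target set. Since the
initial states are unrelated, one expects the necessary bit rate to be
proportional to the number of plants.

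Such rates are measured by the topological feedback entropy of Nair, Evans,
Mareels and Moran \cite{NEMM} and by the invariance entropy of Colonius and
Kawan \cite{CK,KawanBook}. The latter has a \emph{strict} version, in which
the target may never be left, and an \emph{ordinary} version, which allows a
small tolerance. The known formulas support the expectation above. For linear
systems and initial sets of positive volume, ordinary entropy is a sum over
unstable eigenvalues \cite[Theorem~5.1]{CK}, and so is additive. Kawan and
Delvenne prove additivity for discrete-time networks of controllable linear
systems under a strong invariance assumption \cite[Theorem~IV.1]{KD}.

Kawan asked whether finite strict entropy must equal ordinary entropy
\cite[Open Question~2.1.15]{KawanThesis}. Yao \cite{Yao} answered this with a
system in $\mathbb R^3$ that has no positive Lyapunov exponent, ordinary
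entropy $0$ and strict entropy $\log2$. The initial set in that example is a
Cantor set inside a larger target, and each of its points prescribes a binary
control signal. This information is invisible at positive tolerance, but it
accumulates in the usual way: $k$ copies cost $k\log2$
(Subsection~\ref{sec:regimes}). To see how far strict entropy can depart from
the classical picture, we ask two questions, in the case where the initial set
is the whole target.
\begin{itemize}
\item Is finite strict entropy additive over uncoupled copies?
\item If not, which sequences $H_1,H_2,\dots$ arise as the strict entropies of
one, two and more copies?
\end{itemize}

\emph{Any number of copies can cost exactly as much as one.}
Theorem~\ref{thm:real} gives a planar bilinear system without expansion and a
Lipschitz disc for which $H_k=\log2$ for all $k\ge1$, while all the ordinary
entropies vanish. The same construction realizes every bounded nondecreasing
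concave sequence with $H_0=0$, and some sequences that are not concave.

\emph{The construction is optimal for three copies, and optimal up to a factor
$6/5$ for any finite number.} Theorem~\ref{thm:univ} gives inequalities that
hold for all control systems with $H_1<\infty$. They imply, for instance, that
if one additional copy is free, then all further copies are free.
Theorem~\ref{thm:three} concludes that the possible finite triples are exactly
those with
\[
0\le H_1\le H_2\le 2H_1,\qquad
H_2\le H_3\le\min\{\tfrac32H_2,\ 3H_2-2H_1\}.
\]
We do not obtain an exact description for four or more copies.

The saving has a simple source. In Yao's example a state prescribes one
control. In ours a state \emph{forbids} many controls. A catalogue must then
be large, because some state forbids all of any small catalogue. But a
slightly larger catalogue contains an entry that none of $k$ given states
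forbids.

\section{The product questions}

We use the setting of \cite{CK,Yao}. A time-invariant control system has a
metric state space $M$ and a compact control range $U$. The set $\mathcal U$
of controls consists of the measurable maps $[0,\infty)\to U$. Trajectories
$\varphi(t,x,u)$ are assumed to be unique, defined for all $t\ge0$, and
continuous in $(t,x)$.

Let $K\subseteq Q\subseteq M$ be nonempty and compact. We say that $u$
\emph{serves} $x$ on $[0,T]$ if $\varphi(t,x,u)\in Q$ for $0\le t\le T$. The
set $Q$ is \emph{weakly invariant} if each of its points is served for all
time by some control. A set $S\subseteq\mathcal U$ is
\emph{$(T,K,Q)$-spanning} if each $x\in K$ is served on $[0,T]$ by a member of
$S$. Let $r^*_{\inv}(T,K,Q)$ be the least size of such a set, or $\infty$ if
no finite one exists. Define $r_{\inv}(T,\varepsilon,K,Q)$ in the same way,
with the open $\varepsilon$-neighborhood of $Q$ as the target. The strict and
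ordinary invariance entropies are
\begin{align*}
h^*_{\inv}(K,Q)&=\limsup_{T\to\infty}\frac1T\log r^*_{\inv}(T,K,Q),\\
h_{\inv}(K,Q)&=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}
\frac1T\log r_{\inv}(T,\varepsilon,K,Q).
\end{align*}
Logarithms are natural, and $x^+=\max\{x,0\}$.

The system of $k$ uncoupled copies has state space $M^k$ and controls
$(u_1,\dots,u_k)\in\mathcal U^k$, so that each copy has its own input. Put
\[
r_k(T)=r^*_{\inv}(T,Q^k,Q^k),\qquad H_k=h^*_{\inv}(Q^k,Q^k),
\qquad r_0(T)=1,\qquad H_0=0.
\]
We abbreviate $(T,Q^k,Q^k)$-spanning to \emph{$(T,k)$-spanning}. Projections
and products of spanning sets give
\begin{equation}\label{eq:trivial}
r_k(T)\le r_{k+1}(T),\qquad r_k(T)\le r_1(T)^k.
\end{equation}
Moreover $r_k$ is nondecreasing in $T$, and concatenating controls gives
$r_k(T+T')\le r_k(T)r_k(T')$. Hence, if $H_1<\infty$, all the numbers $r_k(T)$
are finite, and Fekete's lemma shows that
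\begin{equation}\label{eq:limit}
H_k=\lim_{T\to\infty}\frac1T\log r_k(T)=\inf_{T>0}\frac1T\log r_k(T).
\end{equation}
Thus $H_1\le H_k\le kH_1$, and our questions concern what happens between
these bounds.

\section{Main Construction and Mechanism}

This section defines the system and the target, explains how copies share
information, and states the theorems. The proofs are in
Section~\ref{sec:facts}.

\subsection{Shrinking Window}

For $\lambda>0$, consider the system on $\mathbb R^2$ given by
\begin{equation}\label{eq:system}
\dot z=-\lambda z,\qquad \dot y=\lambda zu,\qquad u\in[-1,1].
\end{equation}
We identify a state $(z,y)$ with $z\ge0$ with its \emph{window}
$[y-z,y+z]$. Along a trajectory the windows are nested and shrink at the rate
$\lambda$. The control decides which part of the window is kept.

For a nonempty compact set $F\subseteq[0,1]$, let
\begin{equation}\label{eq:target}
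Q_F=\{(z,y):\dist(y,F)\le z\le1\}.
\end{equation}
This is the region between a $1$-Lipschitz graph and a line, which meet only
in two corners of angle $\pi/4$. It is therefore a \emph{Lipschitz disc}, by
which we mean a closed topological disc with Lipschitz boundary. Staying in
$Q_F$ means keeping a point of $F$ in the window.

\subsection{Codes and Weights}\label{sec:tests}

Let $B=16$. Words are finite strings of digits from $\{0,\dots,15\}$. The
\emph{cell} of a word $w$ is
\[
I_w=\sum_{i=1}^{|w|}w_iB^{-i}+[0,B^{-|w|}],
\]
and $|w|$ is its \emph{generation}. Fix numbers $b_m$ with
$0\le b_m\le m/2$ for $m\ge1$. They will be the desired entropies divided by
$\lambda$.

A \emph{code} is an infinite sequence $c$ of digits. We reward a word $w$ for
agreeing with $c$ on long stretches. A \emph{parsing} of $w$ divides the
positions $1,\dots,|w|$ into nonempty consecutive blocks and marks each block
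as \emph{checked} or \emph{free}. It is \emph{valid} if $w_i=c_i$ at every
position in a checked block. If the blocks have lengths $\ell_1,\ell_2,\dots$
and there are $s$ checked positions, its \emph{value} is
\[
B^{s}\prod_j\frac1{2\ell_j(\ell_j+1)}.
\]
The \emph{credit} $E_c(w)>0$ is the largest value of a valid parsing. The
empty word has credit $1$.

A \emph{test} of \emph{type} $m\ge1$ and \emph{depth} $D\ge1$ consists of a
code $c$ and nonnegative weights, of total mass at most $1$, on the words of
length $D$. For $|w|\le D$ let $\mu(w)$ be the total weight of the words that
begin with $w$. For $|w|>D$ let $\mu(w)=0$. Call $w$ \emph{heavy} if
\begin{equation}\label{eq:heavy}
\mu(w)>\Theta(w):=E_c(w)^m\,B^{-b_m|w|}.
\end{equation}
The \emph{tree} $\cT$ of the test consists of the words with no heavy prefix,
where a word counts as a prefix of itself. Let $F(\cT)$ be the union of the
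cells $I_w$ with $w\in\cT$ and $|w|=D$.

No word longer than $D$ is heavy, so $\cT$ is determined by its words of
length at most $D$. Hence only countably many pairs of a type and a tree
arise. List them all as $(m^{(i)},\cT^{(i)})$, $i\ge0$. Write $0^i$ for the
word of $i$ zeros, and let $\psi_i$ be the increasing affine map from $[0,1]$
onto $I_{0^i2}$. Our set is
\begin{equation}\label{eq:F}
F=\{0\}\cup\bigcup_{i\ge0}\Bigl(\psi_i\bigl(F(\cT^{(i)})\bigr)\cup I_{0^i4}\Bigr).
\end{equation}
It consists of $0$ and a sequence of closed intervals accumulating only at
$0$, so it is compact. The unused digits $1$ and $3$ isolate the tests:
\begin{equation}\label{eq:isolated}
F\cap I_{0^i2}=\psi_i\bigl(F(\cT^{(i)})\bigr).
\end{equation}

\subsection{Shared Offset}

Consider a horizon during which windows shrink by the factor $B^{-n}$. Tests
of type $k$ defeat every catalogue for $k$ copies with substantially fewer
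than $B^{b_kn}$ entries. One chooses $k$ codes at random and, for each entry,
puts weight on the component that has earned the least credit.

A controller facing a test of type $m$ can proceed in two steps. First it
follows the code for about $\alpha n$ digits. This selects one of about
$B^{\alpha n}$ subintervals of the window, and the choice must be transmitted
separately for each copy. If $b_m\le\gamma+m\alpha$, the selected subinterval
contains only about $B^{\gamma n}$ obstacles, of small total length. The
controller then chooses an offset within the subinterval from a list slightly
longer than $B^{\gamma n}$. Each copy rules out a small fraction of the list,
so one offset works for all copies. The cost $\alpha$ is paid by each copy,
but the cost $\gamma$ is paid only once.

This suggests the following condition. Nonnegative numbers $(a_k)_{k\ge1}$
satisfy the \emph{sharing condition with bound $\Gamma<\infty$} if, for every
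$k\ge1$ and all positive integers $m_1,\dots,m_k$, there is
$\gamma\in[0,\Gamma]$ such that
\begin{equation}\label{eq:share}
\gamma+\sum_{i=1}^k\frac{(a_{m_i}-\gamma)^+}{m_i}\le a_k .
\end{equation}
The case $k=1$ implies $a_m\le ma_1$.

\begin{theorem}[Prescribed entropies of all powers]\label{thm:real}
Let $(a_k)_{k\ge1}$ satisfy the sharing condition with bound $\Gamma$, and let
$\lambda>0$ satisfy $\lambda\ge2(\Gamma+a_1)$. Define $F$ by \eqref{eq:F} with
$b_m=a_m/\lambda$. Then the Lipschitz disc $Q=Q_F$ is weakly invariant for
\eqref{eq:system}, and
\[
h_{\inv}(Q^k,Q^k)=0,\qquad h^*_{\inv}(Q^k,Q^k)=a_k
\qquad\text{for every }k\ge1.
\]
Every bounded nondecreasing concave sequence $(a_k)_{k\ge0}$ with $a_0=0$
satisfies the sharing condition with $\Gamma=\sup_ka_k$. In particular, with
$\lambda=\log16$ one can have $H_k=\log2$ for every $k\ge1$.
\end{theorem}

\subsection{Universal Constraints}

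Every system admits a form of the shared offset. Suppose that a catalogue for
$j+1$ copies is not much larger than the smallest catalogue for $j$ copies.
The entries that serve a given state of the first copy must still handle all
states of the other $j$ copies. They therefore make up a large fraction of the
catalogue. A modest random list of $k$-tuples of entries then serves any $k$
states at once. This gives a lower bound for the cost of an additional copy.

\begin{theorem}[Lower bounds for additional copies]\label{thm:univ}
For every control system and every nonempty compact $Q$ with $H_1<\infty$, the
sequence $H_k$ is nondecreasing, the sequence $H_k/k$ is nonincreasing, and
\begin{equation}\label{eq:plun}
H_{j+l}-H_j\ \ge\ \frac{H_{kl}-H_j}{k}
\qquad(j\ge0,\ \ k,l\ge1).
\end{equation}
In particular, if $H_{j+1}=H_j$ for some $j$, then $H_k=H_j$ for all $k\ge j$.
\end{theorem}

\subsection{Optimality}

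The choice of $\gamma$ in \eqref{eq:share} may depend on the types that are
present. This freedom produces sequences that are not concave, and for three
copies it produces everything that Theorem~\ref{thm:univ} allows.

\begin{theorem}[Optimality of the construction]\label{thm:three}
\leavevmode
\begin{enumerate}
\item[(a)] A triple $(a_1,a_2,a_3)$ of real numbers equals $(H_1,H_2,H_3)$ for
some control system and some nonempty compact $Q$ if and only if
\begin{equation}\label{eq:cone}
0\le a_1\le a_2\le2a_1,\qquad
a_2\le a_3\le\min\{\tfrac32a_2,\ 3a_2-2a_1\}.
\end{equation}
Every such triple is realized by a disc from Theorem~\ref{thm:real}.
\item[(b)] For every control system, every nonempty compact $Q$ with
$H_1<\infty$, and every $n$, there is a bounded nondecreasing concave sequence
$(a_k)_{k\ge0}$ with $a_0=0$ and
\[
H_k\le a_k\le\tfrac65H_k\qquad(1\le k\le n).
\]
This sequence is realized by a disc from Theorem~\ref{thm:real}.
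\end{enumerate}
\end{theorem}

For example, $(3,4,6)$ occurs, so the third copy can cost twice as much as the
second.

\section{Verification of Facts}\label{sec:facts}

In Subsections~\ref{sec:win}--\ref{sec:upper}, the system is
\eqref{eq:system}, the set $F$ is given by \eqref{eq:F}, and $Q=Q_F$. We put
$T_n=n\lambda^{-1}\log B$, so that $e^{-\lambda T_n}=B^{-n}$.

\subsection{Windows}\label{sec:win}

\begin{lemma}[Motion of the window]\label{lem:window}
Let $T>0$ and $\delta=e^{-\lambda T}$.
\begin{enumerate}
\item[(i)] For each control $u$ there is $\theta(u)\in[0,1-\delta]$ such that
every window $[w_0,w_0+L]$ is carried at time $T$ to
$w_0+L\,[\theta(u),\theta(u)+\delta]$. Every value in $[0,1-\delta]$ occurs.
\item[(ii)] A control serves $x\in Q$ on $[0,T]$ if and only if the window at
time $T$ meets $F$.
\item[(iii)] The set $Q$ is weakly invariant. If $r_k(T')<\infty$ for all
$T'$, then $h_{\inv}(Q^k,Q^k)=0$.
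\end{enumerate}
\end{lemma}

\begin{proof}
The endpoints $y-z$ and $y+z$ have derivatives $\lambda z(u+1)\ge0$ and
$\lambda z(u-1)\le0$. So the windows are nested, which gives (ii). Since
$z(t)=\frac12Le^{-\lambda t}$, part (i) holds with
\[
\theta(u)=\frac12\int_0^T\lambda e^{-\lambda t}\bigl(1+u(t)\bigr)\,dt,
\]
and constant controls give all values.

Let $(z,y)\in Q$. There are $q\in F$ and $u\in[-1,1]$ with $q=y+zu$. Under
this constant control $y+zu$ is constant, so $q$ stays in the window. Thus $Q$
is weakly invariant.

Finally, suppose that $u$ serves $x$ on $[0,T']$, and let $q\in F$ lie in the
window at time $T'$. All later windows lie in that window, so all later states
are within distance $3e^{-\lambda T'}$ of $(0,q)\in Q$. If
$3\sqrt k\,e^{-\lambda T'}<\varepsilon$, it follows that
$r_{\inv}(T,\varepsilon,Q^k,Q^k)\le r_k(T')$ for every $T$.
\end{proof}

\subsection{Test Trees}

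\begin{lemma}[Properties of the credit]\label{lem:credit}
\leavevmode
\begin{enumerate}
\item[(i)] If the digits of $c$ are independent and uniform, then
$\mathbb E\,E_c(w)\le1$ for every word $w$.
\item[(ii)] If $w$ extends $v$ by $\ell\ge1$ digits, then
$E_c(w)\ge E_c(v)/(2\ell(\ell+1))$. If these digits agree with $c$ in their
positions, then $E_c(w)\ge B^\ell E_c(v)/(2\ell(\ell+1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A parsing with $s$ checked positions is valid with probability $B^{-s}$. Bound
the maximum by the sum over valid parsings, and sum over the two marks of each
block. This gives
\[
\mathbb E\,E_c(w)\le
\sum_{\ell_1+\ell_2+\cdots=|w|}\ \prod_j\frac1{\ell_j(\ell_j+1)}.
\]
Since $\sum_{\ell\ge1}1/(\ell(\ell+1))=1$, the right side is the probability
that a random walk with these positive steps visits $|w|$. This proves (i).
For (ii), append one block to an optimal parsing of $v$.
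\end{proof}

Consider a test of type $m$ with tree $\cT$. The empty word belongs to $\cT$.
Suppose that $v\in\cT$ and that $w$ is $v$ followed by the next digit of the
code. By Lemma~\ref{lem:credit}(ii), $E_c(w)\ge4E_c(v)=B^{1/2}E_c(v)$. Since
$b_m\le m/2$,
\begin{equation}\label{eq:follow}
\Theta(w)\ge\Theta(v)\ge\mu(v)\ge\mu(w),
\qquad\text{and hence } w\in\cT.
\end{equation}
Thus every word of $\cT$ has extensions of all lengths in $\cT$. In
particular, its cell meets $F(\cT)$.

Let $\cT^*$ consist of the words $0^i$, the words $0^i4w$ with $w$ arbitrary,
and the words $0^i2w$ with $w\in\cT^{(i)}$, for all $i\ge0$. Every point of
$F$ lies in a cell of $\cT^*$ of each generation. Give the words $0^i2w$ the
type $m^{(i)}$, and give all other words of $\cT^*$ the type $1$.

Fix $n_0\ge3$ such that, for all $n\ge n_0$,
\[
(2n(n+1))^2\le2^{\sqrt n}=B^{\sqrt n/4}
\qquad\text{and}\qquad \sqrt n+1\le n/2.
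\]
The next estimate holds at every word of $\cT^*$ with the same constants. This
uniformity is what allows the initial set to be all of $Q$.

\begin{proposition}[A subinterval with few obstacles]\label{prop:room}
Let $v\in\cT^*$ have type $m$. Let $\alpha,\gamma\ge0$ satisfy
$\alpha+\gamma\le\frac12$ and $b_m\le\gamma+m\alpha$. Let $n\ge n_0$ and
$p=\lceil\alpha n+\sqrt n\,\rceil$. Then there are a closed interval
$J\subseteq I_v$ of length $B^{-p}|I_v|$ and at most $nB^{\gamma n}$
exceptional intervals, of total length at most $2^{-\sqrt n}|J|$, such that
every point of $J$ outside the exceptional intervals is within distance
$B^{-n}|I_v|$ of $F\cap I_v$.
\end{proposition}

\begin{proof}
Note that $1\le p\le n$. If $v=0^i$ or $v=0^i4w$, let $J$ be the cell of $v$
followed by $p$ fours. Then $J\subseteq F$, and no exceptions are needed. In
the remaining case we apply $\psi_i^{-1}$, and so we may work with a word $v$
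in the tree $\cT$ of a test of type $m$, with $F(\cT)$ in place of $F$.

Let $v'$ be $v$ followed by the next $p$ digits of the code, and put
$J=I_{v'}$. By \eqref{eq:follow}, $v'\in\cT$. The exceptional intervals are
the cells of the heavy words that extend $v'$ and have length $|v|+t$ with
$p<t\le n$. Any other point of $J$ lies in a cell $I_w\subseteq J$ with
$w\in\cT$ and $|w|=|v|+n$. That cell meets $F(\cT)$, which gives the distance
bound.

It remains to count. Put $x=p-\sqrt n/4$, so that $x\ge\alpha n$. Let $w$
extend $v'$, with $|w|=|v|+t$ and $p<t\le n$. Apply
Lemma~\ref{lem:credit}(ii) to a checked block of length $p$ and then to a free
block of length $t-p$. This gives
\[
E_c(w)\ge\frac{B^pE_c(v)}{(2n(n+1))^2}\ge B^xE_c(v).
\]
Since $x\ge\alpha t$ and $m\ge1$,
\[
\frac{\Theta(w)}{\Theta(v)}\ge B^{mx-b_mt}
\ge B^{m(x-\alpha t)-\gamma t}\ge B^{x-(\alpha+\gamma)t}.
\]
The masses of the extensions of $v$ of any one length sum to at most
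$\mu(v)\le\Theta(v)$. Hence the number of exceptional words of length $|v|+t$
is at most
\[
B^{(\alpha+\gamma)t-x}\le\min\{B^{\gamma n},\,B^{t/2-x}\}.
\]
The first bound gives at most $nB^{\gamma n}$ exceptional intervals. By the
second bound and $p\ge\sqrt n$, their total length divided by $|J|$ is at most
\[
\sum_{t>p}B^{t/2-x}B^{p-t}
=B^{\sqrt n/4}\sum_{t>p}B^{-t/2}
\le B^{\sqrt n/4-p/2}\le2^{-\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Lower Estimate}

\begin{proposition}[Small catalogues fail]\label{prop:lower}
For all $k,n\ge1$,
\[
r_k(T_n)\ge\tfrac12\,3^{-k}B^{b_kn}.
\]
\end{proposition}

\begin{proof}
Suppose that $S$ is $(T_n,k)$-spanning and smaller than this bound. Let $Z$ be
the set of tuples $\mathbf w=(w_1,\dots,w_k)$ of words of length $n$ for which
some $(u_1,\dots,u_k)\in S$ satisfies
\[
I_{w_i}\cap[\theta(u_i),\theta(u_i)+B^{-n}]\ne\emptyset
\qquad(1\le i\le k).
\]
An interval of length $B^{-n}$ meets at most three cells of generation $n$, so
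$|Z|\le3^k|S|\le\frac12B^{b_kn}$.

For codes $c_1,\dots,c_k$, put $P(\mathbf w)=\prod_iE_{c_i}(w_i)$. If the
codes are independent and uniform, then $\mathbb E\,P(\mathbf w)\le1$ by
Lemma~\ref{lem:credit}(i). We can therefore fix codes such that
$\sum_{\mathbf w\in Z}P(\mathbf w)\le|Z|$.

Now define $k$ systems of weights $\mu_1,\dots,\mu_k$, starting from zero. For
each $\mathbf w\in Z$, choose an index $i$ that minimizes $E_{c_i}(w_i)$, and
add $2B^{-b_kn}P(\mathbf w)$ to $\mu_i(w_i)$. The total mass added is at most
$2B^{-b_kn}|Z|\le1$. So each pair $(c_i,\mu_i)$ is a test of type $k$ and
depth $n$; let $\cT_i$ be its tree. For the index chosen for $\mathbf w$,
\[
\mu_i(w_i)\ge2B^{-b_kn}P(\mathbf w)\ge2E_{c_i}(w_i)^kB^{-b_kn},
\]
so $w_i$ is heavy in the $i$th test. Thus $Z$ is disjoint from
$\cT_1\times\dots\times\cT_k$.

Each $\cT_i$ occurs in our list, say as $\cT^{(j_i)}$. Let $x_i\in Q$ be the
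state with window $I_{0^{j_i}2}$. Some $(u_1,\dots,u_k)\in S$ serves
$(x_1,\dots,x_k)$. By Lemma~\ref{lem:window} and \eqref{eq:isolated}, each
interval $[\theta(u_i),\theta(u_i)+B^{-n}]$ meets $F(\cT_i)$. It therefore
meets a cell $I_{w_i}$ with $w_i\in\cT_i$ and $|w_i|=n$. The tuple
$(w_1,\dots,w_k)$ then lies in both $Z$ and $\cT_1\times\dots\times\cT_k$, a
contradiction.
\end{proof}

\subsection{Upper Estimate}\label{sec:upper}

\begin{proposition}[A catalogue with a shared offset]\label{prop:upper}
Under the hypotheses of Theorem~\ref{thm:real}, for each fixed $k$,
\[
r_k(T_n)\le B^{b_kn+O(\sqrt n)}\qquad\text{as }n\to\infty.
\]
\end{proposition}

\begin{proof}
Take $n\ge n_0$ with $32\cdot2^{-\sqrt n}\le1/(2k)$, and put $\delta=B^{-n}$.

\emph{Step 1: good points.} For each $s\in[0,1]$, use
Lemma~\ref{lem:window}(i) to choose a control $u_s$ with
\[
[\theta(u_s),\theta(u_s)+\delta]\supseteq[s-\delta/2,s+\delta/2]\cap[0,1].
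\]
Let $x\in Q$ have window $W=[w_0,w_0+L]$. Call $s$ \emph{good} for $x$ if
\[
\dist(w_0+sL,\,F\cap W)\le\delta L/2 .
\]
In that case $u_s$ serves $x$ on $[0,T_n]$. Call $x$ \emph{easy} if $0$ or $1$
is good for it. This includes the case $L=0$. Give easy states the type $1$.

If $x$ is not easy, pick $q\in F\cap W$ and let $d$ be its distance from the
nearer endpoint of $W$. Then $\delta L/2<d\le L/2\le1$. Choose $v\in\cT^*$
with $q\in I_v$ and $d/B<|I_v|\le d$, and give $x$ the type of $v$. We have
$I_v\subseteq W$, and there is an integer $j$ with
\begin{equation}\label{eq:scale}
B^{-j}\le|I_v|/L<B^{1-j},\qquad 1\le j\le n+2.
\end{equation}
When $W$ is rescaled to $[0,1]$, the whole cell $I_v$ lies within distance
$2d/L<2B^{2-j}$ of one endpoint.

\emph{Step 2: the private choice.} For integers $p\ge0$ and $1\le j\le n+2$,
let $\eta_{j,p}=\frac12B^{-j-p}$. Consider the closed subintervals of $[0,1]$
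whose endpoints are consecutive multiples of $\eta_{j,p}$ and which are
contained in $[0,2B^{2-j}]$ or in $[1-2B^{2-j},1]$. There are at most
$8B^{p+2}$ of them. Let $\cG_p$ consist of these intervals, for all $j$,
together with the degenerate intervals $\{0\}$ and $\{1\}$. Then
\begin{equation}\label{eq:Gp}
|\cG_p|\le8(n+2)B^{p+2}+2\le nB^{p+3}.
\end{equation}
For $G\in\cG_p$ and integers $1\le\sigma\le N$, define
\[
s(G,\sigma,N)=\min G+\frac{\sigma}{N}|G|.
\]

Let $x$ have type $m$, let $\alpha,\gamma,p$ be as in
Proposition~\ref{prop:room}, and let $N>2knB^{\gamma n}$. We claim that there
is $G\in\cG_p$ such that
\begin{equation}\label{eq:few}
\#\{\sigma: s(G,\sigma,N)\text{ is not good for }x\}<N/k.
\end{equation}
For an easy state, take $G=\{0\}$ or $G=\{1\}$. Otherwise apply
Proposition~\ref{prop:room} to $v$, rescale $W$ to $[0,1]$, and write
$\eta=\eta_{j,p}$ with $j$ as in \eqref{eq:scale}. The rescaled interval $J$
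has length between $2\eta$ and $32\eta$, so it contains some $G\in\cG_p$ of
length $\eta$. Since $B^{-n}|I_v|\le\delta L/2$, every point of $G$ outside
the exceptional intervals is good. An interval of length $\ell$ contains at
most $1+\ell N/\eta$ of the points $s(G,\sigma,N)$. The left side of
\eqref{eq:few} is therefore at most
\[
nB^{\gamma n}+32\cdot2^{-\sqrt n}N<\frac N{2k}+\frac N{2k}.
\]

\emph{Step 3: the shared choice.} Let $x_1,\dots,x_k\in Q$ have types
$m_1,\dots,m_k$. Divide \eqref{eq:share} by $\lambda$. This gives
$\gamma\in[0,\Gamma/\lambda]$ such that the numbers
$\alpha_i=(b_{m_i}-\gamma)^+/m_i$ satisfy
\[
\gamma+\sum_i\alpha_i\le b_k,\qquad
b_{m_i}\le\gamma+m_i\alpha_i,\qquad
\alpha_i+\gamma\le\frac{a_1+\Gamma}{\lambda}\le\frac12.
\]
Put $p_i=\lceil\alpha_in+\sqrt n\,\rceil$, $g=\lceil\gamma n\rceil$ and
$N=3knB^g$. Then
\begin{equation}\label{eq:budget}
g,p_1,\dots,p_k\in\{0,\dots,n\},\qquad
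g+\sum_ip_i\le b_kn+1+k(\sqrt n+1).
\end{equation}
Choose $G_i\in\cG_{p_i}$ satisfying \eqref{eq:few} for $x_i$. Together the $k$
states exclude fewer than $N$ values of $\sigma$. For any remaining value, the
control
\[
\bigl(u_{s(G_1,\sigma,N)},\dots,u_{s(G_k,\sigma,N)}\bigr)
\]
serves $(x_1,\dots,x_k)$ on $[0,T_n]$.

This control is determined by $(g,p_1,\dots,p_k)$, the intervals $G_i$ and
$\sigma$. By \eqref{eq:Gp} and \eqref{eq:budget}, the number of possibilities
is at most
\[
(n+1)^{k+1}\cdot3kn\cdot(nB^3)^k\cdot B^{b_kn+1+k(\sqrt n+1)}
=B^{b_kn+O(\sqrt n)}.\qedhere
\]
\end{proof}

\subsection{Counting Inequalities}

In this subsection the system and $Q$ are arbitrary, subject to $H_1<\infty$.

\begin{proposition}[Time sharing]\label{prop:time}
For $k\ge1$ and $T>0$, one has $r_{k+1}(kT)\le r_k(T)^{k+1}$.
\end{proposition}

\begin{proof}
Let $S$ be a smallest $(T,k)$-spanning set. Given $k+1$ states in $Q$, we
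build their trajectories in $k+1$ rounds. In round $j$ we leave the $j$th
trajectory unchanged. The current endpoints of the other $k$ trajectories form
a point of $Q^k$. We choose an element of $S$ that serves this point and use
it to extend those $k$ trajectories by time $T$.

Pieces chosen in the same round may start at different times. This is harmless
because the copies are uncoupled and time-invariant. At the end, each
trajectory has duration $kT$ and lies in $Q$. The resulting controls on
$[0,kT]$ are determined by the $k+1$ chosen elements of $S$.
\end{proof}

\begin{proposition}[Resampling a catalogue]\label{prop:resample}
Let $j\ge0$, $k,l\ge1$ and $T>0$. Put $r=r_j(T)$ and $R=r_{j+l}(T)$. Then
\[
r_{kl}(T)\le r\,(R/r)^k\,(1+k\log R).
\]
\end{proposition}

\begin{proof}
Let $S$ be a $(T,j+l)$-spanning set of size $R$. For $x\in Q^l$, let $S_x$
consist of the elements of $S$ whose first $l$ components serve $x$. The last
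$j$ components of these elements form a $(T,j)$-spanning set, so $|S_x|\ge r$.
For $j=0$ this just says that $S_x$ is nonempty.

Choose $N=\lfloor kr(R/r)^k\log R\rfloor+1$ independent uniform points of
$S^k$. A given box $A_1\times\dots\times A_k$ with all $|A_i|=r$ is missed
with probability at most
\[
\exp\bigl(-N(r/R)^k\bigr)<R^{-kr}.
\]
There are at most $R^{kr}$ such boxes, so some choice of $N$ points meets them
all. It then meets $S_{x_1}\times\dots\times S_{x_k}$ for all
$x_1,\dots,x_k\in Q^l$. Keeping the first $l$ components of each coordinate
gives a $(T,kl)$-spanning set of size at most $N$. Since $r(R/r)^k\ge1$, the
stated bound follows.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Since $a_m\le ma_1$ and $\lambda\ge2a_1$, we have $0\le b_m\le m/2$, so the
construction applies. Note that $B^{b_kn}=e^{a_kT_n}$.
Propositions~\ref{prop:lower} and~\ref{prop:upper}, together with the
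monotonicity of $r_k$ in $T$, show that $r_k(T)$ is always finite and that
$H_k=a_k$. Lemma~\ref{lem:window}(iii) gives weak invariance and
$h_{\inv}(Q^k,Q^k)=0$.

Now let $(a_k)_{k\ge0}$ be bounded, nondecreasing and concave, with $a_0=0$.
Given $k\ge1$, put $\alpha=a_k-a_{k-1}\ge0$ and $\gamma=a_k-k\alpha$.
Concavity gives $a_m\le\gamma+m\alpha$ for all $m\ge0$. The case $m=0$ shows
that $0\le\gamma\le a_k$. Each term of the sum in \eqref{eq:share} is at most
$\alpha$, so the left side is at most $\gamma+k\alpha=a_k$. Finally, if
$a_k=\log2$ for all $k\ge1$, then $2(\Gamma+a_1)=\log16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Monotonicity of $H_k$ follows from \eqref{eq:trivial}.
Proposition~\ref{prop:time} and \eqref{eq:limit} give
$kH_{k+1}\le(k+1)H_k$. In Proposition~\ref{prop:resample} we have
$\log R=O(T)$. Taking logarithms, dividing by $T$ and using \eqref{eq:limit}
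gives
\[
H_{kl}\le H_j+k(H_{j+l}-H_j),
\]
which is \eqref{eq:plun}. If $H_{j+1}=H_j$, the case $l=1$ gives $H_k\le H_j$
for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) Necessity follows from Theorem~\ref{thm:univ}. The inequality
$H_3\le3H_2-2H_1$ is \eqref{eq:plun} with $j=l=1$ and $k=3$.

Conversely, assume \eqref{eq:cone} and put $a_m=a_3$ for $m>3$. Then $a_m$ is
nondecreasing and $a_m/m$ is nonincreasing. We check \eqref{eq:share} with
$\Gamma=a_3$.
\begin{itemize}
\item If $k\ge3$, take $\gamma=a_3$.
\item If $k\le2$ and every $m_i\ge k$, take $\gamma=0$ and use
$a_{m_i}/m_i\le a_k/k$.
\item Otherwise $k=2$ and the types are $1$ and some $m\ge1$. Take
$\gamma=a_1$. We need $(a_m-a_1)/m\le a_2-a_1$. This is clear for $m\le2$. For
$m\ge3$ it follows from $a_3-a_1\le3(a_2-a_1)$.
\end{itemize}
Theorem~\ref{thm:real} now realizes the triple.

(b) Let $(a_j)_{0\le j\le n}$ be the least concave majorant of
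$(H_j)_{0\le j\le n}$, and put $a_j=a_n$ for $j>n$. Then $a_0=0$, and the
largest value is $a_n=H_n$. So the sequence is bounded, nondecreasing and
concave. For $j\le n$, either $a_j=H_j$, or $a_j$ is the value at $j$ of the
chord joining $(i,H_i)$ to $(k,H_k)$ for some $i<j<k$. We must bound this
value by $\frac65H_j$.

The case $H_k=0$ is trivial, so divide all entropies by $H_k$ and assume
$H_k=1$. Put $\xi=i/k$, $x=j/k$ and $y=H_j$. By Theorem~\ref{thm:univ} we have
$x\le y\le1$ and
\[
0\le1-H_{t+1}\le(1-1/k)(1-H_t)\qquad(0\le t<k).
\]
Hence $1-H_i\ge(1-y)e^{x-\xi}$. Now $e^{-\xi}\ge1-\xi$, and $(1-x)e^x$
decreases on $[0,1]$. Therefore
\[
a_j=1-(1-H_i)\frac{1-x}{1-\xi}
\le1-(1-y)(1-x)e^x
\le1-(1-y)^2e^y.
\]
Finally, $e^y\ge1+y+y^2/2$ gives
\[
a_j\le y\Bigl(1+\frac{y-y^3}2\Bigr)
\le y\Bigl(1+\frac1{3\sqrt3}\Bigr)\le\frac65\,y.\qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Positive Regimes for Additivity}\label{sec:regimes}

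Let $\nu$ be a Borel probability measure on $K$. Let $\rho(T)$ be the
supremum, over all controls, of the measure of the set of states served on
$[0,T]$. The product measure gives
\[
r^*_{\inv}(T,K^k,Q^k)\ge\rho(T)^{-k}.
\]
Thus strict entropy is additive over copies whenever $1/\rho(T)$ grows at the
rate $h^*_{\inv}(K,Q)$ for some $\nu$. Lower bounds from volume growth and
escape rates \cite{KawanLower,KawanBook} rest on estimates of this kind. In
Yao's example the fair Bernoulli measure has $\rho(T)=2^{-\lceil T\rceil}$, so
$k$ copies cost $k\log2$.

For our disc with $H_k=\log2$, let $k\to\infty$ in the same inequality. It
shows that $\rho(T)=e^{-o(T)}$ for \emph{every} $\nu$. No lower bound of this
kind can detect its entropy.

A product rule is stated in \cite[Proposition~15 of the arXiv version]{CSC}
for inner invariance pressure in discrete time. There, trajectories must stay
in the interior of a strongly invariant set. Our results do not concern that
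quantity.

\subsection{Methodological Difference}

From \cite{Yao} we take two ideas: a contracting coordinate that multiplies
the input, and a target that stores symbolic data. Here the data sit in the
boundary of a disc, and every state of the disc is an admissible initial
state. There is still no expansion. For a fixed control, the time-$t$ map of
\eqref{eq:system} has the matrix
\[
\begin{pmatrix}e^{-\lambda t}&0\\ \xi&1\end{pmatrix}
\qquad\text{with }|\xi|\le1-e^{-\lambda t},
\]
so it does not increase $\ell^1$ distances. That entropy can arise from
expansion of angles alone is known for piecewise affine maps; see Kruglikov
and Rypdal \cite{KR1,KR2}, who build on work of Buzzi.

It is classical that covering numbers of hypergraphs are not multiplicative,
and that their growth under powers is governed by fractional covers
\cite{MP,BS}. Proposition~\ref{prop:resample} combines the slicing argument of
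that theory with the usual random rounding of a fractional cover; compare
\cite{Lovasz}. Inequality \eqref{eq:plun} has the form of Pl\"unnecke's
inequality for sumsets \cite{GMR}, and we iterate it as in the analysis of the
greedy algorithm in \cite{NWF}. Removing heavy words is a potential argument
in the tradition of \cite{ES,Miller}. The credit is a weighted likelihood
ratio of the kind used in universal coding. The additional work here is to
make these devices operate at all scales and from all states of one planar
target, with matching rates for every power.

\subsection{Hausdorff Approximation}

Yao also showed that strict entropy is not lower semicontinuous in the initial
set. Our discs give a counterpart in which the initial set and the target move
together. Let $F_j=F\cup[0,B^{-j}]$. This is a finite union of nondegenerate
closed intervals, so $Q_{F_j}$ is a polygon. Its Hausdorff distance from $Q_F$
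is at most $B^{-j}$.

A window that meets $F_j$ either has an endpoint in $F_j$ or contains one of
its intervals. Hence, for each $(z,y)\in Q_{F_j}$, a fixed finite grid in
$[-1,1]$ contains a value $u$ with $y+zu\in F_j$. That constant control serves
the state for all time. So all powers of the polygons have strict entropy
zero, while the powers of their limit have the prescribed entropies $a_k$.

\subsection{Data-rate Interpretation}

Since the initial set equals the target, a spanning set can be reused in every
period. The coder measures the $k$ states, broadcasts the index of an entry
that serves them on $[0,T]$, and repeats. By \eqref{eq:limit}, $H_k/\log2$ is
the infimum of the bit rates of such schemes.

For the disc with $H_k=\log2$, a single plant cannot be kept in the target by
such a scheme with less than one bit per unit time. Yet any rate above one bit
suffices for any given number of plants. The period must be chosen according
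to that number, and the coder must see all the states.

\section{Conclusion}

The gap between strict and ordinary invariance entropy can be independent of
the number of uncoupled plants. This happens for a planar bilinear system with
a Lipschitz disc as both initial set and target. Among all systems whose
initial set equals the target and has finite strict entropy, our discs realize
every possible triple $(H_1,H_2,H_3)$, and every possible finite list up to a
factor $6/5$.

The exact range for four copies remains open. Taking $k=3$ and the types
$2,4,4$ in \eqref{eq:share} shows that all sequences from
Theorem~\ref{thm:real} satisfy $H_2+H_4\le2H_3$. Theorem~\ref{thm:univ} does
not imply this inequality, since it permits the sequence
$4,8,9,12,12,\dots$. We do not know whether some control system violates it.

\end{document}
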